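# Existence of Razumikhin-type Lyapunov and Barrier Functions Is Undecidable for Linear Systems with One Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razumikhin-type control Lyapunov and barrier functions are the starting point of explicit controller designs for time-delay systems. This paper shows that no algorithm decides whether such functions exist. The result holds already for linear systems with rational coefficients, one delay and no input, in a fixed large dimension, with the unit ball as the safe region. Stability of these systems under all bounded time-varying delays is also undecidable, even when stability is known for every constant delay. Both results rest on an exact formula for the gain that the Razumikhin approach measures. The formula also gives a positive result for input-free linear systems with one delay. If a Razumikhin function exists with relative margin $\varepsilon$, a randomized algorithm finds a certificate in time polynomial in the input length, $1/\varepsilon$, and a bound on the norms and time scales of the system matrices.

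## I. Introduction

A control Lyapunov function reduces stabilization to a pointwise inequality [2], and a control barrier function does the same for safety [3]. The difficult step is to find the function. For linear systems without delay this step is well understood: a rank test decides whether a control Lyapunov function exists, and a quadratic one always suffices.

The Razumikhin approach [4], [5] carries these ideas to time-delay systems while keeping the certificate a function on $\mathbb R^n$. Control Lyapunov-Razumikhin functions were introduced in [6]. Ren [1] proposed a variant based on a Halanay inequality, together with a barrier counterpart, and these were developed further in [7]. The designs assume that the functions are given. For linear systems they are usually sought among quadratic forms, through matrix inequalities that are only sufficient [8]. This leaves a basic question: can one tell from the system whether any such function exists?

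For one constant delay, stability independent of the delay has exact frequency-domain tests [9]. With many constant delays the problem is NP-hard [10]. The closest undecidability result that we know concerns matrix products: one cannot decide whether the joint spectral radius is at most one [11]. That theorem concerns a non-strict threshold. The existence of a Razumikhin function is an open condition on the coefficients and needs a different argument.

In this paper we answer the question for $\dot x(t)=A_0x(t)+A_1x(t-\tau)$. First, we identify a number $r$ such that the Lyapunov and barrier functions of [1] exist exactly when $A_0$ is Hurwitz and $r<1$, the safe region being the unit ball. Second, we prove that this condition is undecidable, with $A_0$ fixed and only one row of $A_1$ varying. We prove the same for stability under all bounded time-varying delays, and conclude that no effective hierarchy of sufficient conditions covers all stable systems. Finally, we show that $r\le1-\varepsilon$ can be distinguished from $r\ge1$ in randomized polynomial time, when $1/\varepsilon$ and the norms and time scales of the matrices are polynomially bounded. By contrast, approximating the joint spectral radius is NP-hard [12].

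Several ingredients come from earlier work. The number $r$ is a continuous-time analogue of the 1-radius of a matrix family, whose invariant convex bodies were studied by Protasov [13]. Related set inclusions appear for delay difference equations in [14]. Our encoding of Diophantine equations follows Richardson [15], and the constant $\pi$ was removed from such encodings by Laczkovich [16]. Kiefer [17] obtained undecidability by comparing a sum of absolute values with a computable signed sum, which is the idea behind Theorem 3. Theorem 2 needs the comparison in the opposite direction, supplied by the first identity in (8).

Section II fixes the setting, Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

Let $\mathbb R^+=[0,\infty)$, $\mathbb N=\{0,1,\dots\}$ and $w_+=\max\{w,0\}$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $e_1,\dots,e_n$ is the standard basis. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. A set $\mathcal E\subset\mathbb N$ is *recursively enumerable* if an algorithm lists its elements. Some such sets are undecidable.

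### A. Time-Delay Systems

The systems in [1] have the form $\dot x(t)=f(x_t)+g(x_t)u$, where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\Delta,0]$ and $\Delta>0$. We study the special case

$$f(\phi)=A_0\phi(0)+A_1\phi(-\Delta),\qquad g\equiv0. \tag{1}$$

A problem that is undecidable for (1) is undecidable for every class of control systems containing it. We also let the delay vary:

$$\dot x(t)=A_0x(t)+A_1x(t-\tau(t)), \tag{2}$$

where $\tau:\mathbb R^+\to[0,\Delta]$ is measurable. The initial history $\xi$ is continuous on $[-\Delta,0]$, with supremum norm $\|\xi\|_{\rm d}$.

**Definition 1.** The pair $(A_0,A_1)$ is *$\Delta$-stable* if there are $C,\lambda>0$ such that $\|x(t)\|\le Ce^{-\lambda t}\|\xi\|_{\rm d}$ for all such $\tau$ and $\xi$ and all $t\ge0$. It is *delay-independently stable* if it is $\Delta$-stable for every $\Delta>0$. The constants may depend on $\Delta$.

### B. Razumikhin-type Functions

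From [1] we use only the following definitions, specialized to (1). As there, $\phi$ ranges over piecewise continuous histories. We write $x=\phi(0)$ and $L_fV(\phi)=\nabla V(x)^\top f(\phi)$.

**Definition 2.** Let $V$ be $C^1$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$.

It is a *control Lyapunov-Razumikhin function of type I (CLRF-I)* if there are $\alpha,\rho\in\mathcal K$, with $\rho(s)>s$ for $s>0$, such that $L_fV(\phi)\le-\alpha(V(x))$ whenever $\sup_\theta V(\phi(\theta))\le\rho(V(x))$.

It is a *CLRF-II* if there are $\gamma>\eta\ge0$ and $\mu\ge0$ such that every nonzero $\phi$ satisfies

$$L_fV(\phi)<-\gamma V(x)+\eta\sup_{\theta\in[-\Delta,0]}e^{\mu\theta}V(\phi(\theta)). \tag{3}$$

**Definition 3.** Let the unsafe set be $\mathbb D=\{x:\|x\|>1\}$. A $C^1$ function $B$ is a *control barrier-Razumikhin function (CBRF)* if $B>0$ on $\mathbb D$, the set $\{B\le0\}$ is nonempty, and for some $\gamma>\eta\ge0$ and $\mu\ge0$ inequality (3) holds with $B$ in place of $V$ for all nonzero histories with values outside $\mathbb D$.

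No convexity, homogeneity or algebraic form is assumed of $V$ or $B$.

## III. Main Results

We first characterize the existence of these functions, then show that it cannot be decided, and finally give an algorithm for systems with a margin.

### A. An Exact Existence Condition

For Hurwitz $A_0$, let $M(t)=e^{A_0t}A_1$ and

$$I_k=\int_{(\mathbb R^+)^k}\|M(t_1)\cdots M(t_k)\|\,dt,\qquad r=\lim_{k\to\infty}I_k^{1/k}. \tag{4}$$

Since $I_{j+k}\le I_jI_k$, the limit exists and $I_k\ge r^k$. We call $r$ the *Razumikhin radius*. It is the growth rate of the following operator on seminorms $h$ of $\mathbb R^n$:

$$(\mathcal Th)(p)=\int_0^\infty h(M(t)^\top p)\,dt. \tag{5}$$

If $h$ is the support function of a symmetric convex set, then $\mathcal Th$ is the support function of the states reachable from zero when the delayed argument ranges freely over that set.

**Theorem 1.** *The following are equivalent.*

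1. *System (1) has a CLRF-I.*
2. *System (1) has a CLRF-II.*
3. *System (1) has a CBRF.*
4. *There are a positive definite homogeneous polynomial $V$ and $\gamma>\eta\ge0$ such that, for all $x,y\in\mathbb R^n$,*
$$\nabla V(x)^\top(A_0x+A_1y)\le-\gamma V(x)+\eta V(y). \tag{6}$$
5. *$A_0$ is Hurwitz and $r<1$.*

*These conditions imply delay-independent stability. If $A_0$ is Hurwitz and $r>1$, then (2) has an unbounded solution for some bounded continuous delay.*

The proof is in Appendix B. Multiplying $A_1$ by $c$ multiplies $r$ by $|c|$. Hence, for Hurwitz $A_0$, the Razumikhin approach gives the exact gain margin against bounded time-varying delays.

### B. Undecidability

A *one-row family* is a family of rational matrices $A_1(a)$, $a\in\mathbb N$, in which one row consists of rational functions of $a$ with rational coefficients and all other rows are constant. In particular, $A_1(a)$ is computable from $a$.

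**Theorem 2.** *For every recursively enumerable $\mathcal E\subset\mathbb N$ there are a dimension $n$, a Hurwitz matrix $A_0\in\mathbb Q^{n\times n}$ and a one-row family $A_1^+(a)$ such that:*

1. *every pair $(A_0,A_1^+(a))$ is delay-independently stable;*
2. *the five conditions of Theorem 1 hold for this pair if and only if $a\in\mathcal E$.*

*Consequently, in some fixed dimension, no algorithm decides whether (1) has a CLRF-I, a CLRF-II or a CBRF.*

The next result does not refer to any class of certificates.

**Theorem 3.** *With the same $\mathcal E$, $n$ and $A_0$, there is a one-row family $A_1^-(a)$ such that:*

1. *every pair $(A_0,A_1^-(a))$ is exponentially stable for each constant delay;*
2. *if $a\notin\mathcal E$, the pair is delay-independently stable;*
3. *if $a\in\mathcal E$, some bounded continuous delay produces an unbounded solution.*

*Consequently, in some fixed dimension, delay-independent stability of (2) is undecidable.*

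By items 2 and 3, the conclusion is unchanged if stability is taken to mean only convergence, or only boundedness, of all solutions under all bounded delays.

Both theorems are proved in Appendix C. We connect linear filters in a ring through the single delay. Each filter contributes one integration variable, and

$$r^{\nu+2}=\int_{(\mathbb R^+)^\nu}|\psi(t)|\,dt \tag{7}$$

for an exponential-trigonometric polynomial $\psi$ of our choice. A Diophantine equation is encoded by a function $w$ that is positive somewhere exactly when the equation has a solution. For $|w|\le1$,

$$\int_0^1|s+w|\,ds=\tfrac12+w+w^2-w_+^2,\qquad \int_0^1|s-w|\,ds=\tfrac12-w+w_+^2. \tag{8}$$

The polynomial terms integrate to computable rational numbers, which we normalize to one. A solution of the equation then moves $r$ strictly below one in the first case and strictly above one in the second.

**Corollary 1.** *Take $\mathcal E$ undecidable in Theorems 2 and 3.*

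1. *The delay-independently stable rational pairs of dimension $n$ are not recursively enumerable. Thus every effectively generated sequence of decidable sufficient conditions, such as a hierarchy of linear matrix inequalities, misses some stable pair.*
2. *For $a\in\mathcal E$, the pair $(A_0,A_1^+(a))$ has a polynomial CLRF-I, but no computable function $\mathbb N\to\mathbb N$ bounds its least degree.*
3. *For $a\in\mathcal E$, the supremum of the $\Delta$ for which $(A_0,A_1^-(a))$ is $\Delta$-stable is finite, but no computable function $\mathbb N\to\mathbb N$ bounds it.*

### C. A Polynomial-Time Test under a Margin

The hard instances lie at $r=1$ or extremely close to it. With a margin, the problem becomes tractable.

**Theorem 4.** *There is a randomized algorithm whose input consists of rational matrices $A_0,A_1$, a rational $\varepsilon\in(0,1)$ and an integer $\kappa\ge2$ with*

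$$\|A_0\|\le\kappa,\qquad\|A_1\|\le\kappa,\qquad\|e^{A_0t}\|\le\kappa e^{-t/\kappa}\quad(t\ge0).$$

*It runs in time polynomial in the input length, $\kappa$ and $1/\varepsilon$, and either rejects or returns vectors $v_1,\dots,v_N$. With probability at least $2/3$, both of the following hold:*

1. *if $r\le1-\varepsilon$, it returns vectors;*
2. *if it returns vectors, then $h(p)=\sum_j|v_j^\top p|$ is a norm with $\mathcal Th\le h-\frac12\|\cdot\|_1$, and hence $r<1$.*

The proof is in Appendix E. Formula (A.7) converts $h$ into a possibly nonsmooth norm with the Razumikhin decrease property (A.8). No polynomial size bound is claimed for the polynomial in (6).

## IV. Illustrative Example

Consider the mechanical system of [1] with its friction term replaced by a linear delayed force:

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-b_1x_1(t-\tau)-b_2x_2(t-\tau)+u.$$

Apply $u=-x_1-3x_2$. Then $e^{A_0t}e_2=(e^{-t}-e^{-2t},\,2e^{-2t}-e^{-t})$ and $A_1$ has rank at most one, so the integrals in (4) factor. With $s=e^{-t}$ and $b_0=b_1-b_2$,

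$$r=\int_0^1|(1-s)b_0+sb_2|\,ds=\begin{cases}|b_1|/2,&b_0b_2\ge0,\\[1mm]\dfrac{b_0^2+b_2^2}{2(|b_0|+|b_2|)},&b_0b_2<0.\end{cases}$$

The change from a linear to a quadratic expression is the effect used in (8).

For pure delayed friction, $b_1=0$ and $r=|b_2|/2$. Lyapunov and barrier functions of Razumikhin type therefore exist exactly when $|b_2|<2$. For $2<|b_2|<3$, some bounded time-varying delay makes a solution diverge. Yet every constant delay gives stability, because $|z/((z+1)(z+2))|\le1/3$ for $\operatorname{Re}z\ge0$.

## V. Conclusion

For input-free linear systems with one delay, a single radius determines whether Razumikhin-type Lyapunov and barrier functions exist. Their existence is undecidable, and so is stability under all bounded time-varying delays. With a margin and moderate time scales, a certificate can be found in randomized polynomial time. The results leave open decidability in small dimensions, decidability for one prescribed delay bound, and the complexity of approximate synthesis with inputs.

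## Appendix

### A. Technical Lemmas

**Lemma 1.** *Let $A_0$ be Hurwitz.*

(a) *If a norm $h$ satisfies $\mathcal Th\le\theta h$, then $r\le\theta$.*

(b) *For every $\theta>r$ such a norm exists.*

(c) *If $r>0$, there is a nonzero seminorm $h$ with $\mathcal Th=rh$.*

*Proof.* The operator $\mathcal T$ is additive, positively homogeneous and monotone, and

$$(\mathcal T^kh)(p)=\int h\big((M(t_1)\cdots M(t_k))^\top p\big)\,dt.$$

For the Euclidean norm $h_*$ this gives

$$(\mathcal T^kh_*)(p)\le I_k\|p\|,\qquad I_k\le\sum_{i=1}^n(\mathcal T^kh_*)(e_i). \tag{A.1}$$

Part (a) follows from $\mathcal T^kh\le\theta^kh$ and the equivalence of norms.

For $\theta>r$, the series $h_\theta=\sum_{k\ge0}\theta^{-k}\mathcal T^kh_*$ defines a norm with $\mathcal Th_\theta=\theta(h_\theta-h_*)$. This proves (b).

Let $c_\theta=\max_{\|p\|=1}h_\theta(p)$. By (A.1), $nc_\theta\ge\sum_k(r/\theta)^k$, which tends to infinity as $\theta\downarrow r>0$. The seminorms $h_\theta/c_\theta$ are 1-Lipschitz, so a subsequence converges uniformly on the unit sphere. The limit is nonzero and satisfies $\mathcal Th=rh$. ∎

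An *elementary kernel* is a finite sum

$$\psi(t_1,\dots,t_\nu)=\sum_lc_l\prod_{i=1}^\nu\varphi_{li}(t_i),\qquad c_l\in\mathbb Q,$$

where each $\varphi_{li}$ has the form $t^je^{-\lambda t}\cos\omega t$ with integers $j,\omega\ge0$ and $\lambda\ge1$. Elementary kernels are closed under multiplication. Their integrals are rational, because

$$\int_0^\infty t^je^{-\lambda t}\cos\omega t\,dt=\operatorname{Re}\frac{j!}{(\lambda-\mathrm i\omega)^{j+1}}.$$

The Laplace transform of $\varphi_{li}$ is strictly proper and stable, with rational coefficients. Its companion realization gives $\varphi_{li}(t)=\gamma_{li}^\top e^{F_{li}t}\beta_{li}$ with rational data and $F_{li}$ Hurwitz. Put $F_i=\operatorname{diag}_l(F_{li})$, and $G_i=\operatorname{diag}_l(\beta_{li}\gamma_{l,i-1}^\top)$ for $i\ge2$. Let $G_1$ and $c$ be the columns obtained by stacking the $\beta_{l1}$ and the $c_l\gamma_{l\nu}$, respectively. Then

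$$\psi(t)=c^\top e^{F_\nu t_\nu}G_\nu\cdots e^{F_1t_1}G_1.$$

The *ring system* of $\psi$ is the following instance of (2), in which $x^0=y=4z_2-2z_1$:

$$\begin{aligned}\dot x^i&=F_ix^i+G_ix^{i-1}(t-\tau(t)),&&1\le i\le\nu,\\ \dot v&=-v+c^\top x^\nu(t-\tau(t)),\\ \dot z_j&=-jz_j+v(t-\tau(t)),&&j=1,2.\end{aligned} \tag{A.2}$$

Its matrix $A_0$ is Hurwitz, and the coefficients $c_l$ enter only one row of $A_1$.

**Lemma 2.** *Let $\Lambda=\int|\psi|>0$. For the ring system:*

(a) *$r^{\nu+2}=\Lambda$;*

(b) *if $\Lambda(1-e^{-\Delta}/32)<1$, it is $\Delta$-stable;*

(c) *if $\Lambda<3/2$, it is exponentially stable for every constant delay.*

*Proof.* The last stage has impulse response $\chi(t)=4e^{-2t}-2e^{-t}$, with $\int_0^\infty|\chi|=1$. It is nonnegative on $[0,\ln2]$, with integral $1/2$, and nonpositive on $[\ln2,\ln4]$, with integral $-1/8$.

(a) The matrix $M(t)$ maps each of the $\nu+2$ blocks $x^1,\dots,x^\nu,v,z$ to the next, cyclically. The coupling from $z$ to $x^1$ factors through the scalar $y$. A full turn from $y$ to $y$ contributes the scalar

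$$\chi(t_{\nu+2})\,e^{-t_{\nu+1}}\,\psi(t_1,\dots,t_\nu),$$

whose absolute value has integral $\Lambda$.

A product of $j(\nu+2)$ matrices $M(t_i)$ is block diagonal. The row vector defining $y$ is a left eigenvector, and its eigenvalue is a product of $j$ such scalars in disjoint variables. Hence $I_{j(\nu+2)}\ge\Lambda^j$. Each diagonal block contains $j-1$ such scalars, and the norms of its remaining factors have a finite integral independent of $j$. Hence $I_{j(\nu+2)}\le C\Lambda^{j-1}$, and (a) follows.

(b) Consider all solutions with $\|\xi\|_{\rm d}\le1$ and delay bound $\Delta$. Constants $C\ge1$ depend only on the system and $\Delta$. Fix $T$ and write $[w]=\sup_{-\Delta\le t\le T}|w(t)|$ for a scalar signal $w$. Variation of constants gives, for every vector $p$,

$$[p^\top x^i]\le C\|p\|+\int_0^\infty[p^\top e^{F_is}G_ix^{i-1}]\,ds. \tag{A.3}$$

Applying this for $i=\nu,\dots,1$ gives $[c^\top x^\nu]\le R$, where $R=C+\Lambda[y]$. The equation for $v$ then gives $[v]\le R$.

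Put $\ell=\Delta+\ln4$ and let $\ell\le t\le T$. For $t-\ell\le t_1\le t_2\le t$,

$$|v(t_2)-v(t_1)|\le2R\int_{t_1}^{t_2}e^{-(t_2-s)}ds\le2R(1-e^{-\ell}).$$

So either $v\le R(1-e^{-\ell})$ throughout $[t-\ell,t]$, or $v\ge-R(1-e^{-\ell})$ throughout it. Up to a term of size at most $6e^{-t}$, the value $y(t)$ equals

$$\int_0^t\chi(s)\,v(t-s-\tau(t-s))\,ds.$$

For $s\le\ln4$, the argument of $v$ lies in $[t-\ell,t]$. Using the positive lobe of $\chi$ in the first case and the negative lobe in the second, the integral is at most $\vartheta R$, where

$$\vartheta=1-e^{-\ell}/8=1-e^{-\Delta}/32.$$

The same argument applies to $-v$, so

$$|y(t)|\le6e^{-t}+\vartheta R. \tag{A.4}$$

On $[-\Delta,\ell]$, Gronwall's inequality gives $|y|\le C$. Thus $[y]\le C+\vartheta\Lambda[y]$. Since $\vartheta\Lambda<1$, all the solutions are bounded uniformly in $T$, $\xi$ and $\tau$.

Now redefine $[w]=\limsup_{t\to\infty}\sup_{\xi,\tau}|w(t)|$, which is finite for every linear function $w$ of the state. By dominated convergence, (A.3) holds with $C=0$, and $[v]\le[c^\top x^\nu]\le\Lambda[y]$. The proof of (A.4) applies at large times with any $R>\Lambda[y]$, the contribution of earlier times tending uniformly to zero. Hence $[y]\le\vartheta\Lambda[y]$, so $[y]=0$ and the whole state tends to zero uniformly.

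There is therefore a $T$ with $\|x_T\|_{\rm d}\le1/2$ for all these solutions. Linearity and shift invariance of the class of delays give $\Delta$-stability.

(c) Suppose that $z$ is a characteristic root with $\operatorname{Re}z\ge0$. All stages are Hurwitz, so the corresponding mode has $y\ne0$. Following it around the ring gives

$$1=e^{-(\nu+2)z\tau}\,\frac1{z+1}\,\frac{2z}{(z+1)(z+2)}\int e^{-z(t_1+\dots+t_\nu)}\psi(t)\,dt.$$

Thus $z\ne0$. Since $|z+3+2/z|\ge3$, the right side has modulus at most $2\Lambda/3<1$, a contradiction. The absence of such roots implies exponential stability [4]. ∎

We use the Davis–Putnam–Robinson–Matiyasevich theorem [18]: for every recursively enumerable $\mathcal E$ there is an integer polynomial $P(a,z_1,\dots,z_m)$ such that $a\in\mathcal E$ if and only if $P(a,z)=0$ for some $z\in\mathbb N^m$. Below, $t=(t_0,\dots,t_m)\in(\mathbb R^+)^{m+1}$ and $|t|=\sum_it_i$.

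**Lemma 3** (after [15], [16]). *There is an integer polynomial $\Phi_a(t)$ in $a$, the $t_i$ and the $\sin^2t_i$ such that $a\in\mathcal E$ if and only if $\Phi_a(t)<1$ for some $t\in(\mathbb R^+)^{m+1}$.*

*Proof.* Let $d$ be the degree of $P$ in $z$, and define the integer polynomial $Q(a,t)=t_0^dP(a,t_1/t_0,\dots,t_m/t_0)$. For a sufficiently large integer $C_1$, the polynomial $L=C_1(1+a+|t|)^{C_1}$ satisfies

$$L(a,t)\ge4\sum_i|\partial_{t_i}Q(a,t')|\qquad\text{whenever }\max_i|t_i'-t_i|\le2.$$

Set

$$\Phi_a(t)=4Q(a,t)^2+(t_0-3)^2+L(a,t)^2\sum_{i=0}^m\sin^2t_i.$$

If $P(a,z)=0$ with $z\in\mathbb N^m$, then $\Phi_a(\pi,\pi z)=(\pi-3)^2<1$.

Conversely, let $\Phi_a(t)<1$, and let $t^*$ be a nearest point of $(\pi\mathbb N)^{m+1}$. Since $2<t_0<4$, we have $t^*=(\pi,\pi z)$ with $z\in\mathbb N^m$. Also $|t_i-t_i^*|\le\frac\pi2|\sin t_i|<2/L$ and $|Q(a,t)|<1/2$. The mean value theorem gives $\pi^d|P(a,z)|=|Q(a,t^*)|<1$. The integer $P(a,z)$ is therefore zero. ∎

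### B. Proof of Theorem 1

**Step 1: item 4 implies items 1–3 and stability.** Increasing $\eta$ slightly turns (6) into (3) with $\mu=0$, which gives item 2. Every CLRF-II is a CLRF-I, with $\rho(s)=cs$ for any $c>1$ such that $c\eta<\gamma$.

For item 3, take $B=V-c$ with $0<c<\min_{\|x\|=1}V(x)$. The right side of (6) becomes $-\gamma B(x)+\eta B(y)-(\gamma-\eta)c$, which gives the strict inequality with $\mu=0$.

Along (2), inequality (6) gives $\dot V\le-\gamma V+\eta\sup_{[t-\Delta,t]}V$. Halanay's inequality [22] yields $V(x(t))\le e^{-\lambda t}\sup_\theta V(\xi(\theta))$, where $\lambda>0$ solves $\lambda+\eta e^{\lambda\Delta}=\gamma$. By homogeneity, the pair is $\Delta$-stable.

**Step 2: each of items 1 and 3 implies item 5.** We first find a $C^1$ function $W$, an open set $O$ and a number $c$ such that $S=\{x\in O:W(x)\le c\}$ is nonempty and compact, and

$$\nabla W(x)^\top(A_0x+A_1y)<0\qquad\text{for }x,y\in S,\ W(x)=c. \tag{A.5}$$

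There are three cases.

- For a CLRF-I, take $W=V$, $O=\mathbb R^n$ and $c=1$.
- For a CBRF with $\{B\le0\}\ne\{0\}$, take $W=B$, $O=\mathbb R^n$ and $c=0$.
- For a CBRF with $\{B\le0\}=\{0\}$, take $W=B$, the open unit ball for $O$, and $0<c<\min_{\|x\|=1}B(x)$.

In each case $S$ contains a nonzero point. So there is a nonzero piecewise constant history in $S$ with $\phi(0)=x$ and $\phi(-\Delta)=y$. The relevant definition gives (A.5). In the barrier cases, the right side of (3) equals $-(\gamma-\eta)c\le0$.

By compactness there is $\delta>0$ such that the inequality in (A.5) persists near $\partial S$ when any vector of norm at most $\delta$ is added to $A_0x+A_1y$. Hence $S$ is forward invariant for

$$\dot x=A_0x+A_1y(t)+d(t),\qquad y(t)\in S,\quad\|d(t)\|\le\delta.$$

Define the seminorm $h(p)=\max_{x,x'\in S}p^\top(x-x')$. Start two solutions at one point of $S$, and take the supremum of $p^\top(x(T)-x'(T))$ over their step inputs. This gives

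$$h(p)\ge\int_0^T\Big(h(M(t)^\top p)+2\delta\|e^{A_0^\top t}p\|\Big)dt\qquad\text{for all }T. \tag{A.6}$$

Thus $\|e^{A_0^\top t}p\|$ is integrable for every $p$, so $A_0$ is Hurwitz. Moreover $h$ is a norm and $\mathcal Th<h$ on the unit sphere. Compactness and Lemma 1(a) give $r<1$.

**Step 3: item 5 implies item 4.** By Lemma 1(b), there is a norm $h$ with $\mathcal Th\le\theta h$ and $\theta<1$. For small $\delta>0$, the norm

$$H(p)=\int_0^\infty\Big(h(A_1^\top e^{A_0^\top t}p)+\delta\|e^{A_0^\top t}p\|\Big)dt \tag{A.7}$$

satisfies $H\le h$. Let $N(x)=\max_{H(p)\le1}p^\top x$ be its dual norm.

Suppose that $N(x)=1$ and $p^\top x=H(p)$. Then $p^\top e^{A_0s}x\le H(e^{A_0^\top s}p)$, with equality at $s=0$. The right side is the integral (A.7) taken over $[s,\infty)$. Differentiating at zero gives $p^\top A_0x\le-h(A_1^\top p)-\delta\|p\|$. Since $p^\top A_1y\le H(A_1^\top p)\le h(A_1^\top p)$ when $N(y)\le1$,

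$$p^\top(A_0x+A_1y)\le-\delta\|p\|\qquad\text{for }N(y)\le1. \tag{A.8}$$

We smooth $N$ by high even powers, as in [19]. Take a probability measure $\varpi$ with full support on $\{H=1\}$ and put

$$N_d(x)=\Big(\int(p^\top x)^{2d}\,d\varpi(p)\Big)^{1/(2d)}.$$

These norms are smooth off the origin and increase to $N$, uniformly on compact sets.

For large $d$, we have $\nabla N_d(x)^\top(A_0x+A_1y)<0$ whenever $N_d(y)\le N_d(x)=1$. Otherwise, a subsequence of violating triples $(x_d,y_d,\nabla N_d(x_d))$ would converge to some $(x,y,p)$. By convexity, $p^\top x=N(x)=1$ and $p^\top z\le N(z)$ for all $z$, so $H(p)=1$. Since also $N(y)\le1$, this contradicts (A.8).

Fix such a $d$. By compactness there are $c>0$ and $\beta\ge0$ such that, for $N_d(x)=1$ and all $y$,

$$\nabla N_d(x)^\top(A_0x+A_1y)\le-c+\beta(N_d(y)-1)_+.$$

For $s=N_d(y)>1$ this follows by writing $y=y/s+(s-1)y/s$. Let $q>\beta/c$ be a multiple of $2d$, and set $V=N_d^q$, a homogeneous polynomial. Since $q(s-1)_+\le s^q$ for $s\ge0$, inequality (6) holds for $N_d(x)=1$ with $\gamma=qc$ and $\eta=\beta$. Homogeneity extends it to all $x\ne0$, and it is trivial at $x=0$.

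**Step 4: instability for $r>1$.** Take $h$ from Lemma 1(c). Let $K$ be the symmetric compact convex set with support function $h$, and let $E=\operatorname{span}K$. If $p\perp E$, then $(\mathcal Th)(p)=rh(p)=0$. Hence $M(t)E\subset E$ for all $t\ge0$.

Fix $\theta\in(1,r)$ and consider $\dot x=A_0x+A_1y$ with step inputs $y(t)\in K$. For each unit vector $p\in E$, we have $(\mathcal Th)(p)>\theta h(p)$, so some input steers zero to a point $z$ with $p^\top z>\theta h(p)$. By compactness there are finitely many such points $z_i$ and a number $b>0$ with

$$\max_ip^\top z_i\ge\theta h(p)+2b\qquad(p\in E,\ \|p\|=1). \tag{A.9}$$

Put $\delta=b/\sup_{t\ge0}\|e^{A_0t}\|\le b$. Concatenate the corresponding inputs, following each by a long interval of zero input. This gives a step input $y^*:[0,L]\to K$ such that every solution with $\|x(0)\|\le\delta$ passes within distance $b$ of each $z_i$ and ends with $\|x(L)\|\le\delta/2$.

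We construct a solution of (2) in $E$ such that, for every $j\in\mathbb N$,

$$\operatorname{conv}x([(j-1)L,jL])\supset\theta^jK,\qquad\|x(jL)\|\le\theta^j\delta. \tag{A.10}$$

Choose a continuous history in $E$ on $[-2L,0]$ that satisfies (A.10) for $j=0$ and has $x(0)=0$.

Assume (A.10) for $j$. Each value of $\theta^jy^*$ is a convex combination of finitely many values taken by $x$ on $[(j-1)L,jL]$. During $[jL,(j+1)L]$, let $t-\tau(t)$ cycle rapidly through the corresponding instants, in the proportions given by the convex weights. Replace its jumps by steep linear pieces, and let it start at $(j-1)L$ and end at $jL$.

As the cycling and the transitions become faster, the delayed signal converges weakly to $\theta^jy^*(\cdot-jL)$. The state therefore converges uniformly to the response to that input. Make the error at most $\theta^j\delta/2$. The state stays in $E$, because $x(t)=\int_0^tM(t-s)x(s-\tau(s))\,ds$. Then (A.9) gives (A.10) for $j+1$.

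The resulting delay is continuous with values in $[0,2L]$, and the solution is unbounded. ∎

### C. Proof of Theorems 2 and 3

Take $\Phi_a$ from Lemma 3. It grows at most polynomially in $a$ and $t$, so for a sufficiently large integer $C_2$ the function

$$w_a(t)=\frac{e^{-|t|}\,(1-\Phi_a(t))}{C_2(1+a)^{C_2}}$$

satisfies $|w_a|\le1/4$ for all $a\in\mathbb N$. With integrals over $(\mathbb R^+)^{m+1}$, define

$$J_a=\int e^{-|t|}(w_a)_+^2\,dt,$$

$$Z_a^+=\int e^{-|t|}\big(\tfrac12+w_a+w_a^2\big)dt,\qquad Z_a^-=\int e^{-|t|}\big(\tfrac12-w_a\big)dt.$$

Then $Z_a^\pm\ge1/4$ and $0\le J_a\le1/16$. By Lemma 3 and continuity,

$$J_a>0\iff a\in\mathcal E. \tag{A.11}$$

Since $\sin^2t=(1-\cos2t)/2$, the function $w_a$ is an elementary kernel. Its list of products does not depend on $a$, and its coefficients are rational functions of $a$ over $\mathbb Q$. Hence $Z_a^\pm$ are also rational functions of $a$ over $\mathbb Q$.

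With one more variable $\sigma\ge0$, define

$$\psi_a^\pm(t,\sigma)=\frac{e^{-|t|-\sigma}}{Z_a^\pm}\big(e^{-\sigma}\pm w_a(t)\big).$$

These are elementary kernels on one fixed list of products. Their ring systems (A.2) therefore share one matrix $A_0$, and their delay matrices form one-row families $A_1^\pm(a)$. Substituting $s=e^{-\sigma}$ and using (8) gives

$$\Lambda_a^+=\int|\psi_a^+|=1-\frac{J_a}{Z_a^+},\qquad\Lambda_a^-=\int|\psi_a^-|=1+\frac{J_a}{Z_a^-}. \tag{A.12}$$

For the first family, $3/4\le\Lambda_a^+\le1$. Lemma 2(b) gives delay-independent stability for every $a$. By Lemma 2(a) and (A.11), $r<1$ if and only if $a\in\mathcal E$. Theorem 1 now gives Theorem 2.

For the second family, $1\le\Lambda_a^-\le5/4$, so Lemma 2(c) gives stability for every constant delay. If $a\notin\mathcal E$, then $\Lambda_a^-=1$ and Lemma 2(b) applies for every $\Delta$. If $a\in\mathcal E$, then $r>1$ and Theorem 1 gives an unbounded solution. This proves Theorem 3.

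The undecidability statements follow by choosing $\mathcal E$ undecidable. ∎

### D. Proof of Corollary 1

1. An enumeration of the stable pairs would, by Theorem 3, enumerate $\mathbb N\setminus\mathcal E$. Then $\mathcal E$ would be decidable.

2. Existence follows from Theorem 1. For a given degree bound, consider the statement that some polynomial $W$ within that bound has a nonempty bounded set $S=\{W\le1\}$ and satisfies (A.5) with $c=1$. This is a first-order sentence over the ordered field of real numbers, hence decidable [23]. It holds if there is a polynomial CLRF-I within the bound, and it implies $r<1$ by Step 2 of Appendix B. A computable degree bound would therefore decide $\mathcal E$.

3. Finiteness follows from Theorem 3. Suppose that a computable $\Delta(a)$ exceeds the supremum for all $a\in\mathcal E$. Lemma 2(b) then gives $\Lambda_a^-\ge1+e^{-\Delta(a)}/32$ for $a\in\mathcal E$, whereas $\Lambda_a^-=1$ otherwise. The integrand of $J_a$ is explicit, has computable local Lipschitz bounds, and is at most $e^{-|t|}$. So $\Lambda_a^-$ can be computed to any accuracy, which would decide $\mathcal E$. ∎

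### E. Proof of Theorem 4

A list of vectors $v_j$ *represents* the seminorm $\sum_j|v_j^\top p|$. We use $\ell_1$ subspace sampling [20], [21]. Given a list of rational vectors in $\mathbb R^n$ and $\varepsilon',\delta\in(0,1/7)$, a randomized polynomial-time algorithm selects and rescales $\operatorname{poly}(n,1/\varepsilon',\log(1/\delta))$ of them. With probability at least $1-\delta$, the new seminorm lies between $1-\varepsilon'$ and $1+\varepsilon'$ times the old one at every $p$.

Put $\lambda=1+\varepsilon/4$ and $b=2\kappa^3$. The hypotheses give $I_1\le\kappa^3$, so $\lambda^kI_k\le b^k$.

**Step 1: polynomially many iterations suffice.** Choose an integer $k\ge(4/\varepsilon)\ln(2n^2)$ of that order of magnitude, and put $\Gamma=nb^k$. Let $q$ be the least positive integer with

$$n^2(2q\Gamma)^n2^{-q}\le\frac1{4n}.$$

Then $K=kq$ is polynomial in $n$, $\log\kappa$ and $1/\varepsilon$. We claim that

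$$r\le1-\varepsilon\ \Longrightarrow\ \lambda^KI_K\le\frac1{4n}. \tag{A.13}$$

By Lemma 1(b), there is a norm $h$ with $\mathcal Th\le(1-\varepsilon/2)h$, so $\lambda\mathcal Th\le e^{-\varepsilon/4}h$. By John's theorem [24], there are an orthonormal basis $u_i$ and weights $\sigma_i>0$ with

$$|p|_\sigma\le h(p)\le\sqrt n\,|p|_\sigma,\qquad|p|_\sigma^2=\sum_i\sigma_i^2(u_i^\top p)^2.$$

Define the nonnegative matrix $R$ by

$$R_{ij}=\lambda^k\int|u_i^\top M(t_1)\cdots M(t_k)u_j|\,dt.$$

Then $R_{ij}\sigma_j\le\lambda^k(\mathcal T^kh)(u_i)\le e^{-k\varepsilon/4}\sqrt n\,\sigma_i$. Summing over $j$ gives $R\sigma\le\sigma/2$, so $R$ has spectral radius at most $1/2$. Its Frobenius norm is at most $\Gamma$.

In a Schur form of $R$, the diagonal part has norm at most $1/2$ and the strictly triangular part has norm at most $\Gamma$. Any product of these parts with $n$ strictly triangular factors vanishes. Therefore

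$$\|R^q\|\le\sum_{j<n}\binom qj\Gamma^j2^{j-q}\le n(2q\Gamma)^n2^{-q}.$$

Expanding a product of $kq$ matrices in the basis $u_i$ gives $\lambda^KI_K\le\sum_{i,j}(R^q)_{ij}\le n\|R^q\|$. This proves (A.13).

**Step 2: one iteration.** Put $\zeta=1/(4Knb^K)$ and $\varepsilon'=\varepsilon/40$. From a list $v_j$ representing $h$, we compute a short list representing a norm $h'$ with

$$\mathcal Th\le h'\le\lambda\mathcal Th+\zeta\|\cdot\|_1. \tag{A.14}$$

Replace $M$ by its Taylor polynomial $\tilde M$ of degree $d$ on $[0,T]$, and by zero afterwards. The $L^1$ error is at most

$$\kappa^3e^{-T/\kappa}+T\kappa\,2^{-d}e^{2\kappa T}.$$

Hence integers $T$ and $d$, polynomial in $\kappa$, $\log(1/\zeta)$ and $\log(2+\sum_j\|v_j\|)$, make the seminorm

$$\tilde h(p)=\sum_j\int_0^T|p^\top\tilde M(t)v_j|\,dt$$

satisfy $|\tilde h-\mathcal Th|\le(\zeta/8)\|\cdot\|_1$.

For a real polynomial $\varphi$ of degree at most $d$ on $[0,T]$, expansion in Legendre polynomials gives $\max|\varphi|\le(d+1)^2T^{-1}\int_0^T|\varphi|$. Its total variation is at most $2d\max|\varphi|$. A uniform Riemann sum with $m$ nodes therefore approximates $\int_0^T|\varphi|$ with relative error at most $2(d+1)^3/m$. Taking $m=\lceil2(d+1)^3/\varepsilon'\rceil$, the vectors

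$$(T/m)\,\tilde M(lT/m)\,v_j,\qquad1\le l\le m,$$

represent $\tilde h$ within a factor $1\pm\varepsilon'$, simultaneously for all $p$.

Apply subspace sampling to this list with $\delta=1/(3K)$, and multiply the result by $(1-\varepsilon')^{-2}$. If the sampling succeeds, the resulting seminorm lies between $\tilde h$ and $\lambda\tilde h$. Round the vectors to dyadic rationals, changing the seminorm by at most $(\zeta/8)\|\cdot\|_1$, and append the vectors $\zeta e_i/4$. This gives (A.14), with a list whose length is bounded independently of the old one.

**Step 3: the algorithm.** Start from $h_0=\|\cdot\|_1$ and compute $h_{i+1}=h_i'$ for $0\le i<K$. If $h_K(e_j)\le1/2$ for every $j$, return the concatenated list representing $h=\sum_{i<K}h_i$. Otherwise reject.

With probability at least $2/3$, all $K$ sampling steps succeed. On this event, (A.14) and (A.1) give

$$h_i(e_j)\le n\lambda^iI_i+\zeta Knb^K=n\lambda^iI_i+\tfrac14\qquad(1\le i\le K). \tag{A.15}$$

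All vector entries are therefore at most $nb^K+1$ in absolute value. After rounding they have polynomial bit length, so the running time is polynomial. The algorithm rejects if it exceeds this time bound.

If $r\le1-\varepsilon$, then (A.13) and (A.15) show that it returns a list. Whenever it returns a list, the triangle inequality gives $h_K\le h_0/2$, and hence

$$\mathcal Th\le\sum_{i=1}^Kh_i=h-h_0+h_K\le h-\tfrac12\|\cdot\|_1.$$

Since $h\ge h_0$ is a norm, Lemma 1(a) gives $r<1$. ∎
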